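# Lower Bounds for Nonnegative Kernel and Order-Preserving Estimators of the Density and Hazard Rate at the End of Follow-up

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a positive, twice differentiable density and hazard rate from right censored data on the whole follow-up interval $[0,T]$. Some lifetimes exceed $T$. The censoring law is unknown, has endpoint $T$, and has a hazard rate bounded away from zero near $T$.

A hazard estimator is called order preserving if relabelling an earlier censored time as a death never lowers it, and there is a matching notion for densities. The gamma kernel estimators, and all other nonnegative kernel smoothers of the Kaplan–Meier estimator, have this property. We prove that order-preserving estimators, linear or not, can reach the integrated squared error $n^{-4/5}$ if and only if the censoring survival function is at least of order $u^{3/4}$ at distance $u$ from $T$. When it vanishes linearly, as for uniform censoring, their best rate is $n^{-3/4}$, while signed kernels give $n^{-4/5}$. In that case a data-driven choice among $M$ order-preserving estimators can restore $n^{-4/5}$ if and only if $M$ is at least of order $n^{1/40}$. For the hazard rate at $T$, under a power-type censoring tail and a bound on the slope, we also find the optimal constants for the error quantiles and for the law of the iterated logarithm.

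*Key words and phrases.* Boundary effect, gamma kernel, Kaplan–Meier, minimax lower bound, monotone coupling, law of the iterated logarithm.

*MSC:* 62G07, 62N02, 62C20.

## 1 Introduction

Kernel estimators of a lifetime density or hazard rate need a correction near the ends of the observation interval. Boundary kernels, such as those of Müller and Wang (1994), take negative values. The gamma kernel of Chen (2000) stays nonnegative. It does not remove the whole boundary effect at the origin (Zhang, 2010), but what remains does not affect the integrated rate $n^{-4/5}$.

Bouezmarni, El Ghouch and Mesfioui (2011) applied the gamma kernel to the Kaplan–Meier estimator. They gave an integrated mean squared error (IMSE) expansion with rate $n^{-4/5}$, a normal limit and a law of the iterated logarithm. In their first simulation model the lifetimes are exponential and the censoring is uniform. The censoring support then ends before the lifetime support, and the variance integral in their expansion diverges. This model has a second boundary, the end of follow-up, where few subjects remain at risk. It is natural to ask whether a better nonnegative kernel could handle this boundary too.

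The closest lower bounds that we know concern uncensored data and a single family of kernels. Bertin and Klutchnikoff (2011) and Ouimet (2026) show that beta and gamma kernel estimators are not minimax for $L^p$ loss with $p\ge4$, or for smoothness above two. For squared error and two derivatives they are minimax. Breuil and Kaakaï (2025) obtain the rate $n^{-4/5}$ for hazard estimators with general nonnegative kernels, on compact sets where the survival function is positive. Yuen and Musta (2024) estimate a monotone density at the end of follow-up when the censoring law has an atom there. In regression, the effect of a vanishing design density on unrestricted estimators is known from Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014).

In this paper we show that censoring can make nonnegativity costly for squared error and two derivatives, and we determine exactly when it prevents the rate $n^{-4/5}$. The lower bound uses only a monotonicity property in the death indicators. It therefore covers all nonnegative kernels, many nonlinear estimators, and bandwidths selected from a finite grid. It holds on a two-parameter family of models, so additional smoothness does not help. We also give sharp counterparts, for the hazard rate at the end of follow-up, of the two pointwise limit theorems of Bouezmarni et al.

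Section 2 defines the estimators and the models. Section 3 states the results, and Section 4 applies them to uniform censoring. The proofs are in the Appendix.

## 2 Methodology

Let the lifetimes $T_i\sim F$ and the censoring times $C_i\sim G$ be independent. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$ for $i\le n$. Write $H$ for the distribution function of $X_i$, and put $\bar F=1-F$, with $\bar G$ and $\bar H$ defined likewise. Let $f$, $h$ and $\Lambda$ be the density, hazard rate and cumulative hazard of $F$. The letter $Z$ stands for either $f$ or $h$, and
$$\mathrm{IMSE}(\hat Z)=\mathbb E\int_0^T(\hat Z-Z)^2 .$$

Order the sample, put $y_i=n-i+1$, and let
$$\hat S(x)=\prod_{i<n,\ X_{(i)}\le x}(1-1/y_i)^{\delta_{(i)}}>0 .$$
The Kaplan–Meier estimator $\hat F$ equals $1-\hat S$ before $X_{(n)}$ and $1$ from $X_{(n)}$ on. Its jump at $X_{(i)}$ is denoted by $W_i$. The Nelson–Aalen estimator $\hat\Lambda$ has jumps $\delta_{(i)}/y_i$. A kernel $K$ gives the estimators
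$$\hat f(x)=\sum_iK(x,X_{(i)})W_i,\qquad \hat h(x)=\frac{\hat f(x)}{\hat S(x)},\qquad \hat h(x)=\int K(x,t)\,d\hat\Lambda(t).\tag{1}$$
With the gamma kernel, the first two are those of Bouezmarni et al., the denominator being frozen after the last observation.

**Definition.** A jointly measurable hazard estimator $\hat h$ is *order preserving* if, for each $x$, the value $\hat h(x)$ is nondecreasing in every $\delta_i$ with $X_i<x$. A density estimator $\hat f$ is order preserving if $\hat f/\hat S$ is.

The dependence on the times $X_i$ and on the later indicators is unrestricted.

All estimators in (1) are order preserving when $K\ge0$, even if $K$ depends on $n$ and on $X_1,\dots,X_n$. This is clear for the third. For the first two, let $k$ be the number of factors in $\hat S(x)$. If $i\le k$, then
$$\frac{W_i}{\hat S(x)}=\frac{\delta_{(i)}}{y_i}\prod_{j=i}^k(1-1/y_j)^{-\delta_{(j)}},$$
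which is nondecreasing in every indicator. If $i>k$, the ratio involves only indicators of observations after $x$.

We fix a reference model $(F_0,G_0)$ satisfying the following assumption.

**(A)** $G_0$ is absolutely continuous with right endpoint $T<\infty$, and its hazard rate $g_0$ satisfies $\liminf_{t\uparrow T}g_0(t)>0$. The hazard rate $h_0$ of $F_0$ is positive and twice continuously differentiable on $[0,T]$.

Choose $\kappa>0$ and a $C^2$ function $\chi:[0,T]\to[0,1]$, equal to $1$ near $T$, such that $\min(h_0,g_0)\ge\kappa\chi$. Fix $A>0$ with $A(2+T)\le\kappa/2$. Let $P_{\theta,s}$ be the model whose lifetime and censoring hazards on $[0,T)$ are
$$h_{\theta,s}(t)=h_0(t)+\chi(t)\{\theta+s(T-t)\},\qquad g_{\theta,s}(t)=g_0(t)-\chi(t)\{\theta+s(T-t)\}.\tag{2}$$
This is well defined whenever the term in braces is bounded by $\kappa/2$, in particular on $\Theta=[-A,A]^2$.

All these models have the same $H$, and their censoring survival functions are within constant factors of $\bar G_0$. We let the censoring law vary because, if it were known, the $X_i$ alone would identify $F$ on $[0,T]$. Any estimator that ignores the indicators is trivially order preserving.

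## 3 Asymptotic properties

For large $n$, let $r_n$ be the solution of
$$n\,r_n^3\,\bar H(T-r_n)=1 .$$
Then $r_n\to0$. If $\bar G_0(T-u)\asymp u^\gamma$, then $r_n\asymp n^{-1/(3+\gamma)}$.

**Theorem 1.** *Assume (A). There are $c,C>0$ and $n_0$, depending only on the family (2), with the following property. For $n\ge n_0$, any $M\geq1$ order-preserving estimators $\hat Z_1,\dots,\hat Z_M$ and any Borel set $B\subset\Theta$ of area $|B|>0$,*
$$\frac1{|B|}\int_B\mathbb E_{\theta,s}\int_{T-r_n}^T\min_{j\le M}\{\hat Z_j(x)-Z_{\theta,s}(x)\}^2\,dx\,d\theta\,ds\ \ge\ c\,\frac{|B|^2}{M^2}\,r_n^3-Cr_n^4 .$$
*For the hazard rate the last term can be omitted.*

The minimum is inside both the expectation and the integral. The bound thus applies to every choice among the candidates, global or local, even one made with knowledge of the truth. It covers cross-validation over a grid of $M$ bandwidths, though not over a continuum.

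For upper bounds we use a nonparametric class. For $\gamma>0$, let $\mathcal P(\gamma,L)$ consist of the pairs $(F,G)$ with $G$ continuous and $f\in C^2[0,T]$ such that, on $[0,T]$,
$$1/L\le f\le L,\qquad |f'|,|f''|\le L,\qquad \bar F(T)\ge1/L,\qquad \bar G(T-u)\ge u^\gamma/L .$$
If $\bar G_0(T-u)\ge cu^\gamma$, this class contains the models indexed by $\Theta$ when $L$ is large. Put
$$\rho_n=\begin{cases}n^{-4/5}&\gamma<5/4,\\ n^{-4/5}\log n&\gamma=5/4,\\ n^{-5/(5+\gamma)}&\gamma>5/4.\end{cases}$$

**Theorem 2.** *Consider the estimators $\int K\,d\hat F$ of $f$ and $\int K\,d\hat\Lambda$ of $h$, with nonrandom kernels that may depend on $n$, $T$ and $\gamma$. The following bounds hold for large $n$, uniformly on $\mathcal P(\gamma,L)$.*

*(a) Some nonnegative kernel gives $\mathrm{IMSE}\le C(n^{-4/5}+n^{-3/(3+\gamma)})$.*

*(b) Some signed kernel gives $\mathrm{IMSE}\le C\rho_n$.*

*(c) For each $M$, some data-driven pointwise choice among at most $M$ nonnegative kernels gives $\mathrm{IMSE}\le C(M^{-2}n^{-3/(3+\gamma)}+\rho_n)$, where $C$ does not depend on $M$.*

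Part (b) is the analogue of the known regression rates cited above and is included for comparison. Parts (a) and (c) show that the main term in Theorem 1 is sharp in $n$ and in $M$. The next statement needs no regularity of the censoring tail.

**Corollary 1.** *Under (A), the following are equivalent, for the density and for the hazard rate.*

1. *Some sequence of order-preserving estimators has $\mathrm{IMSE}=O(n^{-4/5})$ at each point of a subset of $\Theta$ of positive area.*
2. *$\liminf_{u\downarrow0}\bar G_0(T-u)/u^{3/4}>0$.*
3. *Some sequence of nonnegative kernel estimators has $\mathrm{IMSE}=O(n^{-4/5})$ uniformly on $\Theta$.*

In particular, suppose that $\bar G_0(T-u)\asymp u^\gamma$ with $3/4<\gamma<1$. The variance integral $\int_0^Tx^{-1/2}f/\bar G$ of Bouezmarni et al. is then finite. Nevertheless, every sequence of nonnegative kernels misses the rate $n^{-4/5}$ at almost every point of $\Theta$.

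We turn to exact constants for the hazard rate, under a further assumption.

**(B)** $\bar H(T-u)\sim c_0u^\gamma$ as $u\downarrow0$, with $c_0,\gamma>0$. Moreover, $g_0(t)\to\infty$ as $t\uparrow T$, and $h_0'(T)=0$.

The last condition makes $A$ the bound on $|h'(T)|$. Let $\bar\Phi$ be the standard normal tail, and put
$$\Gamma_\theta=\frac{(\gamma+1)(\gamma+2)(\gamma+3)\,\{h_0(T)+\theta\}\,A^{1+\gamma}}{2c_0}.$$
The optimal estimator will be the order-preserving ratio of weighted deaths to weighted exposure,
$$\tilde h_a=\frac{\sum_i\delta_ik(X_i)}{\sum_i\int_0^{X_i}k(t)\,dt},\qquad k(t)=(t-T+a)_+,\qquad 0/0=0 .$$
Its effective kernel $k\bar H$ is asymptotically proportional to a Beta$(\gamma+1,2)$ density in the variable $(T-t)/a$.

**Proposition 1.** *Assume (A) and (B). Fix $z>0$ and $0\le v\le(\gamma+1)/(\gamma+3)$, and let*
$$a_n=A^{-1}(\Gamma_0z^2/n)^{1/(3+\gamma)},\qquad x_n=T-va_n,\qquad t_n=(1-v)Aa_n .$$
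*Let $\eta_n\to0$ with $\eta_n\ge Aa_n$, and define*
$$\Pi_n(\hat h)=\sup_{|\theta|\le\eta_n,\ |s|\le A}\ \max_\pm P_{\theta,s}\big[\pm\{\hat h(x_n)-h_{\theta,s}(x_n)\}\ge t_n\big].$$
*Every order-preserving sequence satisfies $\liminf\Pi_n\ge\bar\Phi(z)$, and $\Pi_n(\tilde h_{a_n})\to\bar\Phi(z)$.*

This criterion is due to Huber (1968). Matching a two-point test with a linear statistic follows Donoho (1994), and triangular weights are familiar at boundaries from Cheng, Fan and Marron (1997). Here the two-point problem is produced by the order constraint.

For estimators $\hat h_n$ that are symmetric in the observations, put
$$\psi_n=\Big(\frac{2\log\log n}n\Big)^{1/(3+\gamma)},\qquad \ell(\theta,s)=\limsup_n\frac{|\hat h_n(T)-h_{\theta,s}(T)|}{\psi_n}.$$
By the Hewitt–Savage law, $\ell(\theta,s)$ is almost surely constant under $P_{\theta,s}$.

**Proposition 2.** *Assume (A) and (B).*

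*(a) Every symmetric order-preserving sequence satisfies*
$$\max\{\ell(\theta,A),\ell(\theta,-A)\}\ge\Gamma_\theta^{1/(3+\gamma)}\quad\text{for almost every }\theta\in[-A,A].$$

*(b) For each $\theta_0\in(-A,A]$ there are nonrandom $a_n$ for which $\tilde h_{a_n}$ has $\ell(\theta,s)\le\Gamma_{\theta_0}^{1/(3+\gamma)}$ for all $(\theta,s)\in\Theta$ with $\theta\le\theta_0$.*

Hence $\Gamma_{\theta_0}^{1/(3+\gamma)}$ is the exact minimax value of $\ell$ over $\Theta\cap\{\theta\le\theta_0\}$ for this class of estimators. Iterated logarithm lower bounds for general procedures go back to Farrell (1964).

## 4 Application

Take Model A of Bouezmarni et al. as the reference model, with standard exponential lifetimes and censoring uniform on $[0,T]$. Assumptions (A) and (B) hold with $\gamma=1$ and $c_0=e^{-T}/T$. We may take $\chi\equiv1$, so (2) consists of linear hazard rates.

Over $\mathcal P(1,L)$ with $L$ large, Theorems 1 and 2 give the following conclusions for both $f$ and $h$.

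- The minimax IMSE of order-preserving estimators, and of nonnegative kernel estimators, has exact order $n^{-3/4}$.
- Signed kernels attain $n^{-4/5}$.
- A choice among $M_n$ order-preserving estimators can attain $n^{-4/5}$ if and only if $\liminf M_n/n^{1/40}>0$. A grid of logarithmic size is therefore not enough.

The lower bounds already hold on the linear hazard family. There, regressing $\delta_i$ on $X_i$ estimates $(\theta,s)$ with mean squared error $O(1/n)$. The loss is thus caused by order preservation and not by a lack of information. The constant in the two propositions is $\Gamma_\theta=12(1+\theta)A^2Te^T$.

These statements are asymptotic. The factor $n^{1/20}$ between the two rates grows slowly, and we make no claim about moderate samples.

## Appendix

Constants $c$ and $C$ may change from line to line. Take $a>0$ such that $\chi=1$ on $[\tau,T]$, where $\tau=T-a$. For $|w|\le2A$ and $|s|\le A$, put $P^s=P_{w-sa,s}$. Its hazard rates are
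$$h^s(t)=h_0(t)+\chi(t)\{w+s(\tau-t)\},\qquad g^s=h_0+g_0-h^s .$$
So $h^s(t)$ is nondecreasing in $s$ before $\tau$ and decreasing in $s$ after $\tau$. On $[\tau,T)$ both hazards are at least $\kappa/2$. Define
$$I=4A^2\int_\tau^T(t-\tau)^2\Big\{\frac1{h^A(t)}+\frac1{g^A(t)}\Big\}\bar H(t)\,dt,\qquad J=\int_\tau^T(t-\tau)^2\bar H(t)\,dt .$$
Under (B), a beta integral gives, as $a\to0$ and uniformly in $w$,
$$\frac I4\sim\frac{A^2J}{h_0(T)+w}\sim\frac{(Aa)^{3+\gamma}}{\Gamma_w}.\tag{3}$$

The first lemma couples all the slopes at once.

**Lemma 1.** *There are a finite measure $\nu$ on a space $\Omega$ and samples $D^s(\omega)$ of size $n$, for $|s|\le A$, with the following properties.*

*(i) The image of $\nu$ under $D^s$ is bounded above by $(P^s)^{\otimes n}$.*

*(ii) The times $X_i$, and the indicators with $X_i>\tau$, do not depend on $s$. The other indicators are nondecreasing in $s$.*

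*The total mass $\alpha_n=\nu(\Omega)$ satisfies*
$$\alpha_n\ge\max\Big\{\tfrac12e^{-nI},\ 1-\sqrt{nI/2}\Big\},\tag{4}$$
*and, uniformly in $n$ and $w$ for small $a$,*
$$\alpha_n=2\bar\Phi\big(\sqrt{nI}/2\big)+O\big(a+a/\sqrt{nI}\big).\tag{5}$$

**Proof of Lemma 1.** Given the times, the indicators are independent Bernoulli variables with means $\pi^s(X_i)$, where $\pi^s=h^s/(h_0+g_0)$. Draw $X_i\sim H$ and independent uniform variables $U_i$. For $X_i\le\tau$, set $\delta_i^s=I\{U_i\le\pi^s(X_i)\}$. This is nondecreasing in $s$.

Let $p_s(d\mid X)$ be the conditional probability that the remaining indicators form the vector $d$. It is a product of positive affine functions of $s$, so it is log-concave in $s$. Therefore
$$p_s(d\mid X)\ge p_*(d\mid X):=\min\{p_A(d\mid X),\,p_{-A}(d\mid X)\}.$$
Let $\Omega$ consist of the triples $(X,U,d)$. Let $\nu$ give $(X,U)$ its law and give $d$ the weight $p_*(d\mid X)$. Using $d$ as the late indicators in every $D^s$ proves (i) and (ii).

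By construction $\alpha_n=\int\min(dQ_+^{\otimes n},dQ_-^{\otimes n})$, where $Q_\pm$ is the law of $(X,\delta I(X>\tau))$ under $P^{\pm A}$. Put $R=dQ_-/dQ_+-1$. The Bernoulli formula gives $\mathbb E_+R^2=I$, and this bounds the Kullback–Leibler divergence. Then (4) follows from Lemmas 2.5–2.7 of Tsybakov (2009).

Since $|R|\le Ca$, a Taylor expansion shows that under $Q_\pm$ the variable $\log(1+R)$ has mean $\mp\frac12I\{1+O(a)\}$ and variance $I\{1+O(a)\}$. It is also bounded by $Ca$. Now
$$\alpha_n=Q_+^{\otimes n}\Big\{\sum_i\log(1+R_i)\ge0\Big\}+Q_-^{\otimes n}\Big\{\sum_i\log(1+R_i)<0\Big\},$$
and the Berry–Esseen theorem gives (5). ∎

**Lemma 2.** *Let $h\le L$ on $[0,T]$, let $\tau<T$, and suppose $m=n\bar H(\tau)>0$. If $K$ is bounded and nonrandom and vanishes outside $[0,\tau]$, then*
$$\Big\|\int K\,d(\hat F-F)\Big\|_{L^4(P)}+\Big\|\int K\,d(\hat\Lambda-\Lambda)\Big\|_{L^4(P)}\le C\Big(\frac{\|K\|_2}{\sqrt m}+\frac{\|K\|_\infty}m\Big),$$
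*where $C$ depends only on $L$ and $T$.*

**Proof of Lemma 2.** Let $Y(t)$ be the number at risk, with the convention $1/0=0$. Let $\mathcal M$ be the counting process of deaths minus its compensator $\int Yh$. On $\{X_{(n)}>\tau\}$ the identity of Gill (1980, Section 3.2) reads
$$1-\frac{\hat S(t)}{\bar F(t)}=\int_0^t\frac{\hat S(u-)}{\bar F(u)}\,\frac{d\mathcal M(u)}{Y(u)},\qquad t\le\tau .$$
By the product rule and Fubini's theorem, the first error equals $\int_0^\tau\zeta\,d\mathcal M$ on this event, with
$$\zeta(t)=\Big\{K(t)-\frac1{\bar F(t)}\int_t^\tau K\,dF\Big\}\frac{\hat S(t-)}{Y(t)} .$$
For the second error the corresponding integrand is $\zeta=K/Y$.

In both cases $\zeta$ is predictable, $|\zeta|\le(|K|+L\|K\|_1)/Y$, and the error is at most
$$\Big|\int_0^\tau\zeta\,d\mathcal M\Big|+C\|K\|_\infty I(X_{(n)}\le\tau).$$
The indicator has $L^4$ norm at most $e^{-m/4}\le4/m$.

The Burkholder–Davis–Gundy inequality, followed by compensation of the quadratic variation, gives
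$$\mathbb E\Big(\int\zeta\,d\mathcal M\Big)^4\le C\,\mathbb E\Big(\int\zeta^2Yh\Big)^2+C\,\mathbb E\int\zeta^4Yh .$$
For $t\le\tau$ the variable $Y(t)$ is binomial with mean at least $m$, so $\mathbb EY(t)^{-j}\le Cm^{-j}$ for $j=2,3$. By Minkowski's inequality the right side is at most $C(\|K\|_2^4/m^2+\|K\|_2^2\|K\|_\infty^2/m^3)$. The result follows. ∎

**Proof of Theorem 1.** Write $r=r_n$ and apply Lemma 1 with $a=r$. We have $nI\le16A^2/(3\kappa)$, so (4) gives $\alpha_n\ge\alpha$ for a constant $\alpha>0$.

*Step 1: a monotone error.* Fix $w$, $\omega$ and $x\in(\tau,T]$. For the hazard rate, set $\hat\varphi_j=\hat h_j$ and $\varphi^s=h^s$. For the density, let $Q=\max h_0+\kappa/2$, let $\hat\varphi_j(x)$ be the projection of $\hat f_j(x)/\hat S(\tau)$ onto $[0,Q]$, and put
$$\varphi^s(x)=\frac{f^s(x)}{\bar F^s(\tau)}=h^s(x)\exp\Big(-\int_\tau^xh^s\Big)\in[0,Q].$$

In both cases $\hat\varphi_j(x;D^s(\omega))$ is nondecreasing in $s$. For the hazard rate this follows from (ii). For the density, write
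$$\frac{\hat f_j(x)}{\hat S(\tau)}=\frac{\hat f_j(x)}{\hat S(x)}\cdot\frac{\hat S(x)}{\hat S(\tau)}.$$
The first factor is nondecreasing in $s$. The second is positive and, by (ii), does not depend on $s$.

The target moves in the opposite direction. We have $\partial_sh^s(x)=-(x-\tau)$, and for the density
$$\partial_s\varphi^s(x)=-(x-\tau)\Big\{1-\tfrac12h^s(x)(x-\tau)\Big\}\exp\Big(-\int_\tau^xh^s\Big).$$
Both derivatives are at most $-(x-\tau)/2$ once $Qr\le1/3$. Hence $e_j(s)=\hat\varphi_j(x;D^s(\omega))-\varphi^s(x)$ satisfies
$$e_j(s')-e_j(s)\ge\tfrac12(x-\tau)(s'-s),\qquad s'\ge s .$$

*Step 2: averaging.* Let $B_w=\{s:(w-sr,s)\in B\}$. For $r\le1$ this set is empty unless $|w|\le2A$, and $\int|B_w|\,dw=|B|$.

By Step 1, the set $\{s:|e_j(s)|\le y\}$ has measure at most $4y/(x-\tau)$. Take $y=(x-\tau)|B_w|/(8M)$. The union of these $M$ sets then covers at most half of $B_w$, so
$$\int_{B_w}\min_je_j(s)^2\,ds\ge\frac{(x-\tau)^2|B_w|^3}{128M^2}.$$
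Integrate over $x$, $\omega$ and $w$. Property (i) and Hölder's inequality $\int|B_w|^3dw\ge|B|^3/(4A)^2$ give
$$\int_B\mathbb E_{\theta,s}\int_\tau^T\min_j(\hat\varphi_j-\varphi)^2\,dx\,d\theta\,ds\ge\frac{\alpha\,r^3|B|^3}{384\,(4A)^2M^2}.\tag{6}$$
This proves the theorem for the hazard rate.

*Step 3: the density.* The value $\bar F(\tau)$ is bounded away from zero on $\Theta$. Distinguishing the cases $\hat S(\tau)\ge\bar F(\tau)/2$ and $\hat S(\tau)<\bar F(\tau)/2$, we get
$$|\hat\varphi_j(x)-\varphi(x)|\le C\{|\hat f_j(x)-f(x)|+|\hat S(\tau)-\bar F(\tau)|\}.$$
Here $m=n\bar H(\tau)=r^{-3}$, and $\hat S(\tau)=1-\hat F(\tau)$ outside an event of probability at most $e^{-m}$. Lemma 2 with $K=I_{[0,\tau]}$ therefore gives $\mathbb E\{\hat S(\tau)-\bar F(\tau)\}^2\le Cr^3$. Integrating over $[\tau,T]$ and substituting in (6) completes the proof. ∎

**Proof of Theorem 2.** On $\mathcal P(\gamma,L)$ both $f$ and $h$ are at least $1/L$, and they and their first two derivatives are uniformly bounded. Put $r=n^{-1/(3+\gamma)}$.

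(a) Let $x'$ be the projection of $x$ onto $[n^{-1/3},T-2r]$, and put
$$u=T-x',\qquad b=\min\{x',\,u/2,\,(nu^\gamma)^{-1/5}\},\qquad V=(nbu^\gamma)^{-1}.$$
Let $\tilde Z(x)$ use the uniform kernel on $[x'-b,x'+b]$. We have $b^4\le V$ and
$$V\le C\Big\{\frac1{nx'}+\frac1{nu^{1+\gamma}}+(nu^\gamma)^{-4/5}\Big\}\le Cr^2 .\tag{7}$$
The bias is at most $C(|x-x'|+b^2)$, and Lemma 2 applies with $m\ge cnu^\gamma$. Thus
$$\|\tilde Z(x)-Z(x)\|_{L^4(P)}\le C\sigma(x),\qquad \sigma^2(x):=(x-x')^2+V\le Cr^2 .$$

The two end intervals contribute $O(n^{-1}+r^3)$ to $\int\sigma^2$. On the middle interval, the first two terms in (7) contribute $O(n^{-1}\log n+r^3)$. The third contributes $O(n^{-4/5})$ if $\gamma<5/4$, and $O(r^3)$ otherwise. Hence $\int_0^T\sigma^2\le C(n^{-4/5}+r^3)$.

(b) Put $u=\max\{T-x,\,n^{-1/(5+\gamma)}\}$ and $b=(nu^\gamma)^{-1/5}\le n^{-1/(5+\gamma)}$. Let $\check Z(x)$ use the kernel
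$$K(x,t)=b^{-1}(28-18|t-x|/b),$$
restricted to $[x+b,x+2b]$ if $x\le T/2$ and to $[x-2b,x-b]$ otherwise. This kernel has mass one and zero first moment about $x$. For large $n$ its support lies in $[0,T-u/2]$. By Lemma 2 the mean squared error is at most $C\{b^4+(nbu^\gamma)^{-1}\}=2C(nu^\gamma)^{-4/5}$. Its integral is $O(\rho_n)$.

(c) We use a nonuniform quantization grid, as in Pierce (1970). Let $N=\lceil M/2\rceil$ and $c_j=j/(N-|j|)$ for $|j|<N$. Every real $y$ has a grid point with
$$|c_j|\le|y|,\qquad |y-c_j|\le2(1+|y|)^2/N .\tag{8}$$
Indeed, $c_{j+1}-c_j\le2(1+c_j)^2/N$ for $0\le j\le N-2$, and $1+y\ge N$ for $y\ge c_{N-1}$. Negative $y$ is symmetric.

The candidates $\hat Z_j=(1+c_j\sigma)_+\tilde Z$ have nonrandom nonnegative kernels. Put $y=(Z-\tilde Z)/(\sigma Z)$, so that $\mathbb Ey^4\le C$ by part (a). Then
$$|\hat Z_j-Z|\le|(1+c_j\sigma)\tilde Z-Z|=Z\sigma\,|c_j-y-\sigma c_jy| .$$
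By (8), $\mathbb E\min_j(\hat Z_j-Z)^2\le C(\sigma^2/M^2+\sigma^4)$. Moreover $\int\sigma^4\le Cr^2(n^{-4/5}+r^3)\le C\rho_n$.

At each $x$, choose the candidate closest to $\check Z(x)$. Its error is at most $2|\check Z-Z|+\min_j|\hat Z_j-Z|$, and the bound follows from (a) and (b). ∎

**Proof of Corollary 1.** Statement 2 implies statement 3 by Theorem 2(a) with $\gamma=3/4$, and statement 3 implies statement 1.

Assume statement 1. By countable additivity there is a set $B$ of positive area on which $\mathrm{IMSE}\le Cn^{-4/5}$ uniformly for large $n$. Theorem 1 with $M=1$ gives $r_n^3\le Cn^{-4/5}$. For small $u$, take $n=\lfloor\{u^3\bar H(T-u)\}^{-1}\rfloor$. Then $u\le r_n$, so $u^3\le C\{u^3\bar H(T-u)\}^{4/5}$. This means $\bar H(T-u)\ge cu^{3/4}$, which gives statement 2. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $a=a_n$ and $w=0$. The models $P^{\pm A}$ occur in the supremum, and $h^{\pm A}(x_n)=h_0(x_n)\mp t_n$. On $\Omega$ we have $\hat h(x_n;D^A)\ge\hat h(x_n;D^{-A})$. So either the error under $D^A$ is at least $t_n$, or the error under $D^{-A}$ is at most $-t_n$. By (i), $2\Pi_n\ge\alpha_n$. By (3), $nI/4\to z^2$, and (5) gives the lower bound.

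For the upper bound, put
$$\xi_i(y)=\delta_ik(X_i)-y\int_0^{X_i}k .$$
The event $\pm(\tilde h_a-y)\ge0$ implies $\pm\sum_i\xi_i(y)\ge0$, also when the denominator of $\tilde h_a$ is zero. As $a\to0$, uniformly on $\Theta$ and for bounded $y$,
$$|\xi_i|\le Ca,\qquad \mathbb E\xi_i=\int k\bar H\,(h-y),\qquad \operatorname{Var}\xi_i\sim h(T)J .\tag{9}$$
For the variance, the first term of $\xi_i$ has second moment $\int k^2h\bar H$. The second term has second moment $O(a^4\bar H(\tau))=o(J)$, and $(\mathbb E\xi_i)^2=o(J)$.

Let $J_1=\int k\bar H$ and $\mu=(\gamma+1)/(\gamma+3)$. By (B),
$$\int(T-t)k(t)\bar H(t)\,dt\sim\mu aJ_1,\qquad J\sim(1-\mu)aJ_1 .$$
Also $h(t)=h(T)+s(T-t)+O(a^2)$ on $[\tau,T]$. For $y=h(T-va)\pm(1-v)Aa$ and $v\le\mu$, it follows that
$$\pm\mathbb E\xi_i(y)=aJ_1\{\pm s(\mu-v)-A(1-v)+o(1)\}\le-AJ\{1+o(1)\}.\tag{10}$$
With $a=a_n$, relation (3) gives $nA^2J/h(T)\to z^2$ uniformly for $|\theta|\le\eta_n$. By (9), (10) and the Berry–Esseen theorem, $\Pi_n(\tilde h_{a_n})\le\bar\Phi(z)+o(1)$. ∎

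**Proof of Proposition 2.** (a) Write $\varepsilon_n=\hat h_n(T)-h_{\theta,s}(T)$, and suppose that the assertion fails. By countable additivity there are $\Gamma>0$, $\beta<1$, an integer $N$ and a set $B\subset[-A,A]$ of positive measure with the following properties. For $\theta\in B$ we have $\Gamma<\beta\Gamma_\theta$, and with $t_n=\Gamma^{1/(3+\gamma)}\psi_n$,
$$P_{\theta,\pm A}(|\varepsilon_n|<t_n\text{ for all }n\ge N)\ge0.9 .\tag{11}$$

Choose $p>1$ with $p\beta<1$, and put $n_k=\lfloor\exp(k^p)\rfloor$. Consider only indices with $n_k\ge N$. Let $q_k(\theta,s)$ be the probability that $k$ is the first such index with $|\varepsilon_{n_k}|\ge t_{n_k}$. Then $\sum_kq_k(\theta,s)\le1$.

Fix a large $k$ and write $t=t_{n_k}$. Suppose that $\theta$ and $\theta+2t$ both lie in $B$. Take $a=t/A$ and $w=\theta+t$, so that $P^A=P_{\theta,A}$ and $P^{-A}=P_{\theta+2t,-A}$. By (3), uniformly in such $\theta$,
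$$c\log k\le n_kI/4\le\{2p\beta+o(1)\}\log k .$$

Apply Lemma 1 separately to the first $n_{k-1}$ observations and to the next $n_k-n_{k-1}$. Call the two measures $\nu'$ and $\nu''$. Since $(n_{k-1}/n_k)\log k\to0$, we have $n_{k-1}I\to0$, and (4) shows that the mass of $\nu'$ tends to one. Since $a$ decreases faster than any power of $k$, (5) shows that the mass of $\nu''$ is at least $k^{-p\beta+o(1)}\ge1/k$.

By (i) and (11), there is a set of $\nu'$-measure at least $1/2$ on which neither $D^A$ nor $D^{-A}$ has an exceedance before index $k$. Under $\nu'\otimes\nu''$ the concatenated samples again satisfy (i) and (ii). Their estimates at $T$ are therefore ordered, while their targets differ by $2t$ in the opposite direction. So at least one of them has $|\varepsilon_{n_k}|\ge t$. Consequently
$$q_k(\theta,A)+q_k(\theta+2t,-A)\ge\frac1{2k}.$$

The measure of $B\cap(B-2t)$ tends to $|B|$ as $t\to0$. Integrating over this set gives, for large $k$,
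$$\int_B\{q_k(\theta,A)+q_k(\theta,-A)\}\,d\theta\ge\frac{|B|}{4k}.$$
The sum of the left sides over $k$ is at most $2|B|$, and the sum of the right sides diverges. This is a contradiction.

(b) Let $N_j=\lfloor\exp(j/\log j)\rfloor$, so that $N_j/N_{j-1}\to1$ and $\log\log N_j\sim\log j$. For $N_{j-1}<n\le N_j$ use the bandwidth
$$a=A^{-1}\Gamma_{\theta_0}^{1/(3+\gamma)}\psi_{N_j}.$$
Fix $\epsilon>0$ and take $y=h(T)\pm(1+\epsilon)Aa$. By (10) with $v=0$, and since $aJ_1\ge J$, we have $\pm\mathbb E\xi_i(y)\le-(1+\epsilon/2)AJ$ for large $j$.

Suppose that $\pm(\tilde h_a-y)\ge0$ for some $n$ in the block. Then the centred partial sums of $\pm\xi_i(y)$ reach $(1+\epsilon/2)N_{j-1}AJ$ by time $N_j$. By (9) and the maximal form of Bernstein's inequality, this has probability at most
$$\exp\Big[-\{1+o(1)\}\Big(1+\frac\epsilon2\Big)^2\frac{N_jA^2J}{2h(T)}\Big]\le j^{-(1+\epsilon/2)^2+o(1)}.$$
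The last step uses (3) and $\Gamma_\theta\le\Gamma_{\theta_0}$. These probabilities are summable, and $\psi_n/\psi_{N_j}\to1$ uniformly in the block. The Borel–Cantelli lemma, followed by $\epsilon\downarrow0$, completes the proof. ∎
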